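# Limit Behavior of No-regret Dynamics: A Proof by Counting Plays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every player of a repeated finite game follows a potential-based no-regret strategy. The main theorem of Zapechelnyuk (2009) says that the average joint play converges almost surely to an invariant set for the best-response dynamics. We give a short proof, for any number of players, that uses neither stochastic approximation nor perturbed differential inclusions. We count how often each action profile has been played, rescale the counts, and observe that in the limit only the counts of best responses can grow. The same argument yields the two-player chain transitivity theorem of Viossat and Zapechelnyuk (2013). An example shows that the limit set itself need not be invariant unless correlated tie-breaking is allowed.

**Keywords:** No-regret strategy, best-response dynamic, invariant set, fluid limit

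**JEL classification numbers:** C73, D83

## 1 Introduction

Why should players who choose merely *better* responses end up behaving as if they chose *best* responses? Under regret matching and its generalizations (Hart and Mas-Colell, 2000, 2001), a player uses only actions for which her regret is positive, and her largest regret tends to zero. In the limit, an action that is not a best response has a strictly negative regret, so it is not used. This paper turns that observation directly into a proof that the average play approaches an invariant set for the best-response dynamics.

The result is Theorem 2 of Zapechelnyuk (2009). The argument there introduces a continuous-time no-regret dynamic and extends it to states where regrets vanish. It links this dynamic to the discrete process by the limit set theorem of Benaïm et al. (2005), and then compares it with the best-response dynamic, using a Lyapunov argument for each.

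The simplest earlier proof we know is that of Viossat and Zapechelnyuk (2013), which treats the marginal distributions of play in two-player games. The observation in our first paragraph is essentially their Lemma 1. They deduce that play is a fictitious play with perturbed payoffs, and convert the payoff perturbation into a perturbation of the graph of the best-response correspondence. They then pass to a perturbed solution of a differential inclusion and apply Theorem 3.6 of Benaïm et al. (2005). Both proofs thus leave the passage from discrete to continuous time to a general theory.

We carry out this passage in three short steps, with no auxiliary dynamic and no perturbed correspondence. The delicate point of the general theory is to identify the velocity of a limit path. This is done through weak limits or local averages of the approximating velocities, together with upper semicontinuity and convexity.[1] The problem disappears when frequencies are replaced by counts. To play best responses then means that certain counts *stay constant*, and constancy is preserved by limits.

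The devices we use are not new. Limits of time-shifted paths are the classical way to prove invariance; for fictitious play, see Harris (1998) and Hofbauer and Sorin (2006). Rescaled counts that stop growing when an option is suboptimal come from the fluid analysis of maximum-weight scheduling (Dai and Prabhakar, 2000; Shah and Wischik, 2012). Our construction of solutions with independent tie-breaking follows Hofbauer (1995), as Viossat and Zapechelnyuk (2013, Section 3.4) suggest. Our contributions are the resulting elementary proof and the example in Section 7, which shows where the theorem cannot be strengthened.

[1] See Benaïm et al. (2005, Theorem 4.2) for weak limits. For a recent use of local averages, see Appendix A.1 of *Continuous Best-Response Dynamics in Concave Games* (2026).

## 2 Preliminaries

Each player $i=1,\dots,n$ has a finite set of actions $A^i$ and a payoff function $u^i$ on $A=A^1\times\dots\times A^n$, extended linearly to the set $\Delta(A)$ of probability distributions on $A$. For $x\in\Delta(A)$, let $x^i$ and $x^{-i}$ be its marginals on the actions of $i$ and on the joint actions of her opponents. The *regret* of player $i$ for action $k\in A^i$ is the linear function
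$$R^i_k(x)=u^i(k,x^{-i})-u^i(x).$$
We write $R^i=(R^i_k)_{k\in A^i}$. The pure best responses of $i$ are her actions of maximal regret:
$$B^i(x)=\arg\max_{k\in A^i}R^i_k(x),\qquad B(x)=B^1(x)\times\dots\times B^n(x).$$

In period $t$ each player $i$ draws an action $a^i(t)$ from a distribution $p^i(t)$ determined by the history. Given the history, the draws are independent. The average joint play $z(t)\in\Delta(A)$ satisfies
$$(t+1)\,z(t+1)=t\,z(t)+\mathbf 1_{a(t+1)},\tag{1}$$
where $\mathbf 1_a$ is the unit mass at $a$.

A *potential* is a continuously differentiable function $P^i:\mathbb R^{A^i}\to\mathbb R$ such that

(R1) $P^i\ge0$, and $P^i(r)=0$ whenever $r\le0$;

(R2) $\nabla P^i\ge0$, and $\nabla_kP^i(r)>0$ if and only if $r_k>0$.

A strategy is *potential-based* if
$$p^i_k(t+1)=\frac{\nabla_kP^i(R^i(z(t)))}{\sum_{l\in A^i}\nabla_lP^i(R^i(z(t)))},\qquad k\in A^i,\tag{2}$$
whenever player $i$ has a positive regret at $z(t)$. Such strategies are no-regret strategies:

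**Theorem 1 (Hart and Mas-Colell, 2001)** *If player $i$ uses a potential-based strategy, then, whatever strategies the others use, $\limsup_{t\to\infty}\max_kR^i_k(z(t))\le0$ with probability one.*

Both earlier proofs take this theorem as given. To keep the paper self-contained, we prove it in the Appendix.

## 3 No-regret Dynamics

As in Zapechelnyuk (2009), the class $\mathcal R$ of *no-regret dynamics* consists of the processes (1) in which every player uses a potential-based strategy and has a positive regret at an initial state $z(t_0)$, $t_0\ge1$. The potentials may differ across players.

Let $L$ be the set of limit points of the sequence $z(t)$. As $\Delta(A)$ is compact, $L$ is nonempty and compact, and the distance from $z(t)$ to $L$ tends to zero. Define also the compact set
$$\Lambda=\{x\in\Delta(A):\ \max\nolimits_kR^i_k(x)=0\text{ for all }i\}.$$

**Lemma 1** *For every dynamic in $\mathcal R$, with probability one,*
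$$L\subset\Lambda\qquad\text{and}\qquad\liminf_{t\to\infty}R^i_{a^i(t+1)}(z(t))\ge0\ \text{ for all }i.\tag{3}$$

**Proof.**[2] If player $i$ has a positive regret at $z(t)$, then by (2) and (R2) her next action $k=a^i(t+1)$ has $R^i_k(z(t))>0$. Since $R^i_k(\mathbf 1_{a(t+1)})=0$, equation (1) gives $R^i_k(z(t+1))>0$. By induction, in every period after $t_0$ she plays an action with positive regret. Together with Theorem 1, this gives (3). □

[2] The induction is that of Hart and Mas-Colell (2001, Proposition 4.3).

The proof of the main result uses nothing about the process except (3).

## 4 Convergence to Best Response Dynamics

Let $\beta(x)\subset\Delta(A)$ be the set of product distributions supported in $B(x)$. Let $\bar\beta(x)$ be the set of all distributions supported in $B(x)$. The best-response dynamic with *independent* tie-breaking is
$$\dot y\in\beta(y)-y,\tag{4}$$
and the one with *correlated* tie-breaking is
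$$\dot y\in\bar\beta(y)-y.\tag{5}$$
Inclusion (4) is the one written in Zapechelnyuk (2009). The two differ only at states where at least two players have several best responses.

A *solution* is a locally absolutely continuous path in $\Delta(A)$ that satisfies the inclusion almost everywhere. A set $Y$ is *invariant* if for every $x\in Y$ there is a solution $y:[0,\infty)\to Y$ with $y(0)=x$. It is *two-sided invariant* if there is such a solution $y:\mathbb R\to Y$.

The whole of $\Delta(A)$ is invariant as soon as solutions exist, so the theorem is informative only if it names the invariant set. We name one for each dynamic.

**Theorem 2** *For every no-regret dynamic in $\mathcal R$, the average joint play $z(t)$ converges almost surely to an invariant set for the best-response dynamics, under either form of tie-breaking. Specifically, with probability one $z(t)$ converges to $L\subset\Lambda$, and*

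(i) *$L$ is two-sided invariant for (5);*

(ii) *$\Lambda$ is invariant for (4).*

Part (ii) gives the statement of Zapechelnyuk (2009) exactly as it is formulated there. Part (i) describes the limit set itself, and it is the part from which convergence to equilibrium is derived (Section 6). In part (i), one cannot replace (5) by (4), as Section 7 shows.

## 5 Proof of the Main Result

For integers $t\ge t_0$ let $X(t)=t\,z(t)$, so that $X_a(t)$ counts the plays of profile $a$. Put $X(0)=0$ and interpolate linearly to all real $s\ge0$. By (1), the coordinates of $X(s)$ are nondecreasing and sum to $s$. For an integer $t\ge t_0$, the coordinate $X_a$ is constant on $[t,t+1]$ unless $a(t+1)=a$.

Set $z(s)=X(s)/s$ for real $s>0$. This adds no limit points, because $z(s)-z(\lfloor s\rfloor)\to0$.

**Proposition 1** *Suppose that (3) holds. Then every sequence of positive reals $t_m\to\infty$ has a subsequence along which $\tau\mapsto z(t_me^\tau)$ converges, uniformly on compact sets, to a solution $y:\mathbb R\to L$ of (5).*

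**Proof.** *Step 1: Rescale the counts.* Let $X^m(s)=X(t_ms)/t_m$. The coordinates of $X^m(s)$ vanish at $0$, are nondecreasing and sum to $s$, so they are 1-Lipschitz. By the Arzelà–Ascoli theorem, along a subsequence $X^m$ converges uniformly on compact sets to a path $M$ with the same properties. Hence
$$z(t_ms)=X^m(s)/s\ \longrightarrow\ x(s):=M(s)/s$$
uniformly on compact subsets of $(0,\infty)$. In particular, $x(s)\in L\subset\Lambda$.

*Step 2: Only the counts of best responses grow.* Fix $s>0$ and $a\notin B(x(s))$. Every player's maximal regret at $x(s)$ is zero, so $R^i_{a^i}(x(s))<0$ for some $i$. By continuity and uniform convergence, there is $\delta\in(0,s/2)$ such that, for all large $m$,
$$R^i_{a^i}(z(t))<-\delta\qquad\text{whenever }|t/t_m-s|\le2\delta.$$
By (3), for large $m$ no integer $t$ in this range has $a(t+1)=a$. Once also $1/t_m<\delta$, it follows that $X^m_a$ is constant on $[s-\delta,s+\delta]$. The limit $M_a$ is therefore constant on that interval, and $M_a'(s)=0$.

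*Step 3: Return to frequencies.* Being Lipschitz, $M$ is differentiable at almost every $s$. There $M'(s)$ is a probability vector, and by Step 2 it is supported in $B(x(s))$. So the locally Lipschitz path $y(\tau)=x(e^\tau)=e^{-\tau}M(e^\tau)$ satisfies
$$\dot y(\tau)=M'(e^\tau)-y(\tau)\in\bar\beta(y(\tau))-y(\tau)$$
for almost every $\tau$. □

**Proof of Theorem 2.** By Lemma 1 we may assume (3), so $z(t)$ converges to $L\subset\Lambda$.

(i) Given $x\in L$, apply Proposition 1 to a sequence $t_m\to\infty$ with $z(t_m)\to x$. The resulting solution lies in $L$ and has $y(0)=x$.

(ii) Given $x\in\Lambda$, let $q$ be a mixed Nash equilibrium, viewed as a product distribution, of the game restricted to $B(x)$. Put $y(\tau)=e^{-\tau}x+(1-e^{-\tau})q$. For $k\in B^i(x)$ we have
$$R^i_k(y(\tau))=(1-e^{-\tau})R^i_k(q)\le0,$$
with equality if $q^i_k>0$. All other regrets are negative at $x$ and remain so for small $\tau$. Thus, for a positive length of time, $y$ stays in $\Lambda$ and solves (4).

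By Zorn's lemma there is a maximal solution $y:[0,T)\to\Lambda$ of (4) with $y(0)=x$. It is Lipschitz. If $T$ were finite, $y$ would have a limit in $\Lambda$ at $T$, and the construction above would prolong it. Hence $T=\infty$. □

## 6 Chain Transitivity

Proposition 1 also gives the stronger property usually obtained from stochastic approximation. A nonempty compact set $Y$ is *internally chain transitive* if, for all $x,x'\in Y$ and $\varepsilon,T>0$, there are solutions $y_j:[0,T_j]\to Y$, $j=1,\dots,J$, with $T_j\ge T$ and
$$\|y_1(0)-x\|\le\varepsilon,\qquad\|y_j(T_j)-y_{j+1}(0)\|\le\varepsilon\ \ (j<J),\qquad\|y_J(T_J)-x'\|\le\varepsilon.$$

**Proposition 2** *If (3) holds, then $L$ is internally chain transitive for (5).*

**Proof.** For all large $\sigma$, the path $\tau\mapsto z(e^{\sigma+\tau})$ stays within $\varepsilon/2$ of some solution in $L$ throughout $[0,2T]$. Otherwise, a sequence of exceptions would contradict Proposition 1. Choose a large $\sigma$ and a $\sigma'\ge\sigma+T$ such that $z(e^\sigma)$ and $z(e^{\sigma'})$ are within $\varepsilon/2$ of $x$ and $x'$, respectively. Cut $[\sigma,\sigma']$ into intervals with lengths between $T$ and $2T$. The approximating solutions on these intervals form the required chain. □

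With two players, best responses depend only on the marginals $\pi(x)=(x^1,x^2)$. The map $\pi$ sends every solution of (5) to a solution of the classical best-response dynamic
$$\dot y^i\in\Delta(B^i(y))-y^i,\qquad i=1,2,\tag{6}$$
in which correlation plays no role. Projecting Propositions 1 and 2 gives the following.

**Corollary 1 (Viossat and Zapechelnyuk, 2013)** *If $n=2$ and (3) holds, then the limit set $\pi(L)$ of $(z^1(t),z^2(t))$ is two-sided invariant and internally chain transitive for (6).*

Viossat and Zapechelnyuk also allow a player to start with no positive regret. She then repeats a fixed action $c$ until a positive regret appears. If one appears, the induction in Lemma 1 applies from then on. If none does, $tR^i_c(z(t))$ is constant, so $R^i_c(z(t))\to0$. In both cases (3) holds. We thus recover their Theorem 1 in full, and with it the applications they draw to zero-sum, strictly dominance solvable and weighted potential two-player games.

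## 7 The Role of Correlated Tie-breaking

The sets $\beta(x)$ need not be convex. Viossat and Zapechelnyuk (2013, Section 3.4) identify this as the obstacle to applying the theory of perturbed inclusions to (4). The next result shows that the conclusion of that theory can in fact fail for (4).

Consider Rock-Paper-Scissors, with actions $0,1,2$ taken modulo 3. Action $k+1$ beats action $k$, and a win, a draw and a loss pay $1$, $0$ and $-1$. Let $z^*$ be the uniform distribution on the three draws $(k,k)$.

**Proposition 3** *In Rock-Paper-Scissors there is a dynamic in $\mathcal R$, with convex potentials, such that $L=\{z^*\}$ with positive probability. The set $\{z^*\}$ is not invariant for (4). Moreover, the only nonempty two-sided invariant set for (4) consists of the uniform distribution on all nine profiles.*

**Proof.** Let $c(1)=0$, and let $c(t)=\lceil t/3\rceil \bmod 3$ for $t\ge2$. If both players follow the sequence $c$, then $z(t)\to z^*$, and the cumulative regrets of each are as in Fig. 1.

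| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $c(t)$ | 0 | 1 | 1 | 2 | 2 | 2 | 0 | 0 | 0 | 1 |
| $tR^i_0$ | 0 | −1 | −2 | −1 | 0 | 1 | 1 | 1 | 1 | 0 |
| $tR^i_1$ | 1 | 1 | 1 | 0 | −1 | −2 | −1 | 0 | 1 | 1 |
| $tR^i_2$ | −1 | 0 | 1 | 1 | 1 | 1 | 0 | −1 | −2 | −1 |

Fig. 1: Cumulative regrets along $c$. They repeat with period 9.

In every period $t$, at most two actions have a positive regret, each such regret equals $1/t$, and $c(t+1)$ is one of these actions. For integers $t\ge1$ define
$$f_k(1/t)=\begin{cases}((t-1)!)^{-2}&\text{if }k=c(t+1),\\ (t!)^{-2}&\text{otherwise.}\end{cases}$$
Let $f_k$ be affine between these points, constant on $[1,\infty)$ and zero on $(-\infty,0]$. Then $f_k$ is continuous, nondecreasing, and positive exactly on $(0,\infty)$. Hence $P(r)=\sum_k\int_0^{r_k}f_k(\theta)\,d\theta$ is a convex potential.

Let both players use $P$, starting from $z(1)=\mathbf 1_{(0,0)}$. If they have followed $c$ up to period $t$, each plays $c(t+1)$ with probability at least $(1+t^{-2})^{-1}$. So they follow $c$ forever with probability at least $\prod_{t\ge1}(1+t^{-2})^{-2}>0$. The set $\{z^*\}$ is not invariant for (4), because $z^*$ is not a product distribution.

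For the last claim,[3] let $y$ solve (4) on $\mathbb R$. Put $q=\dot y+y$ and $v^i=\max_kR^i_k(y)$. At almost every time, $y$ and $v^i$ are differentiable and $q\in\beta(y)$. If $q^i_k>0$ at such a time, the nonnegative function $v^i-R^i_k(y)$ vanishes there, so $\dot v^i=R^i_k(q)-v^i$. Since $q$ is a product, $\sum_kq^i_kR^i_k(q)=0$, and therefore $\dot v^i=-v^i$. As $v^i$ is bounded on $\mathbb R$, it is identically zero. Thus
$$0=v^1+v^2=\max_ku^1(k,y^2)+\max_ku^2(k,y^1).$$
The three payoffs under each maximum sum to zero, so all of them vanish. This forces both marginals of $y$ to be uniform at all times. Hence $q$ is almost everywhere the uniform distribution on $A$, and the only bounded solution of $\dot y=q-y$ on $\mathbb R$ is constantly equal to that distribution. □

[3] This is the known Lyapunov argument for continuous fictitious play; see Monderer et al. (1997) and Viossat and Zapechelnyuk (2013, Proposition 2 and Remark 4).

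So for independent tie-breaking, Theorem 2 cannot be strengthened either to invariance of $L$ or to convergence to a two-sided invariant set. The example also shows that Proposition 1 of Zapechelnyuk (2009), which asserts invariance of $L$ for an inclusion built from product distributions, requires that inclusion to be convexified.

## Appendix: Proof of Theorem 1

This is the standard potential argument (Blackwell, 1956; Hart and Mas-Colell, 2001). Write $P=P^i$, $r_t=R^i(z(t))$ and $g_t=R^i(\mathbf 1_{a(t)})$. These vectors lie in the compact convex set $K=R^i(\Delta(A))$, on which $\nabla P$ is uniformly continuous. By (1), $r_{t+1}-r_t=(g_{t+1}-r_t)/(t+1)$, so
$$P(r_{t+1})-P(r_t)=\frac{\xi_{t+1}-r_t\cdot\nabla P(r_t)+o(1)}{t+1},\qquad\xi_{t+1}=\nabla P(r_t)\cdot g_{t+1}.$$
By (2) and (R2), $\nabla P(r_t)=\lambda_tp^i(t+1)$ with $\lambda_t=\sum_l\nabla_lP(r_t)$; both sides vanish if no regret is positive. Therefore
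$$\xi_{t+1}=\lambda_t\left[u^i(p^i(t+1),a^{-i}(t+1))-u^i(a(t+1))\right]$$
is bounded and has conditional mean zero given the history. The partial sums of $\sum_t\xi_t/t$ form an $L^2$-bounded martingale, so the series converges almost surely. Fix a realization on which it converges, and fix $\varepsilon>0$.

By (R1), (R2) and compactness, there is $\gamma>0$ such that $r\cdot\nabla P(r)\ge2\gamma$ for all $r\in K$ with $P(r)\ge\varepsilon$. So for large $t$,
$$P(r_t)\ge\varepsilon\quad\Longrightarrow\quad P(r_{t+1})-P(r_t)\le\frac{\xi_{t+1}-\gamma}{t+1}.$$
Since $\sum_t1/t$ diverges, $P(r_t)<\varepsilon$ infinitely often. For large $t$, let $s$ be the last period before $t$ with $P(r_s)<\varepsilon$. Then $s\to\infty$ as $t\to\infty$, and
$$P(r_t)\le P(r_{s+1})+\sum_{j=s+2}^t\frac{\xi_j}{j}\le\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, $P(r_t)\to0$. Finally, if $r$ has a positive coordinate, then $P(r)=\int_0^1r\cdot\nabla P(\theta r)\,d\theta>0$ by (R2). Hence every limit point of $r_t$ is nonpositive. □

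## References

Benaïm, M., J. Hofbauer, and S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization 44*, 328–348.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics 6*, 1–8.

*Continuous Best-Response Dynamics in Concave Games* (2026). Preprint, arXiv:2612.39751.

Dai, J. G. and B. Prabhakar (2000). The throughput of data switches with and without speedup. In *Proceedings of IEEE INFOCOM 2000*, pp. 556–564.

Harris, C. (1998). On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior 22*, 238–259.

Hart, S. and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica 68*, 1127–1150.

Hart, S. and A. Mas-Colell (2001). A general class of adaptive strategies. *Journal of Economic Theory 98*, 26–54.

Hofbauer, J. (1995). Stability for the best response dynamics. Mimeo, University of Vienna.

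Hofbauer, J. and S. Sorin (2006). Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems, Series B 6*, 215–224.

Monderer, D., D. Samet, and A. Sela (1997). Belief affirming in learning processes. *Journal of Economic Theory 73*, 438–452.

Shah, D. and D. Wischik (2012). Switched networks with maximum weight policies: Fluid approximation and multiplicative state space collapse. *Annals of Applied Probability 22*, 70–127.

Viossat, Y. and A. Zapechelnyuk (2013). No-regret dynamics and fictitious play. *Journal of Economic Theory 148*, 825–842. Numbering as in arXiv:1207.0660.

Zapechelnyuk, A. (2009). Limit behavior of no-regret dynamics. Working paper, University of Bonn and KSE-KEI.
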